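# Who gains from panel forecasts: Average accuracy versus the frequency of beating the benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract**

Panel forecasts are judged both by their average mean squared forecast error and by the share of series for which they beat forecasts based on individual estimates. We derive the trade-off between these criteria, over all forecasting methods, in Gaussian dynamic panels with at least three heterogeneous coefficients. The trade-off has a sharp transition when the share of series allowed to lose is of order $1/T$. Below that order, the best average gain is the value of an obstacle problem and is strictly less than the unconstrained maximum. Above it, the full gain is attainable by a forecast that does not use the distribution of the coefficients. With a losing share of $a/T$, the fraction of the gain forgone is of exact order $1/(1+a)$. Every efficient forecast must nevertheless impose a minimum total loss, which we compute.

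## 1 Introduction

Forecasts that borrow information across a panel tend to be more accurate on average than forecasts made one series at a time. The user of a particular series cares about a different question, namely whether the forecast of that series improves. Pesaran, Pick and Timmermann (2024, henceforth PPT) report both measures. Their empirical Bayes forecast lowers the average mean squared forecast error (MSFE), and it beats the individual forecast for 94% of their house price series and 98% of their inflation series. They interpret such findings as a favorable trade-off between risk and return.

In this paper, we ask what the efficient frontier of that trade-off is. If at most a share $p$ of the series may be forecast less accurately than by their own least squares estimates, how much of the average gain must be given up?

We begin by deriving the gain of each unit under smooth shrinkage with weakly exogenous regressors. The small sample bias of least squares drops out of this calculation. To leading order, the losers occupy a region of the parameter space that does not shrink with the time dimension, $T$. For the shrinkage that maximizes the average gain, this region always has positive probability. This suggests that a lower losing share must be paid for with a lower average gain.

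Our main result shows that this is so only for very small shares. With three or more coefficients per unit, the full average gain can be kept asymptotically if and only if $Tp\to\infty$. If $Tp\to0$, the best gain is the same as if no unit were allowed to lose, and we characterize it exactly. In between, we give upper and lower bounds of the same order.

Finally, we show that efficient forecasts cannot remove the losses. They can only concentrate them on fewer series. The frequency of beating the benchmark can therefore be driven to one with no first-order effect on the average gain and no reduction in the total loss.

**Related literature.** Liu, Moon and Schorfheide (2020) and Song, Lee and Ng (2026) establish average optimality of empirical Bayes methods in dynamic panels. Giacomini, Lee and Sarpietro (2023) target individual accuracy through minimax regret. Hodges and Lehmann (1952), Efron and Morris (1971), Berger (1982) and Koenker and Gu (2026) trade average risk against the worst individual risk. Our case $p=0$ is a restricted Bayes problem of that kind. These papers do not give the frontier for the share of units that lose.

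We borrow several tools. The link between risk and differential operators is due to Brown (1971) and Stein (1981), and its use in second-order asymptotics to Levit (1980). The variational form of Fisher information comes from Huber (1964). Our construction uses the observation of Cioranescu and Murat (1982) that many small holes can have negligible volume but substantial capacity. Phillips (1979) studies the dependence between an autoregressive estimate and the forecast origin.

**Outline.** Section 2 sets out the model. Section 3 states the frontier, Section 4 constructs forecasts that attain it, and Section 5 concludes. Proofs are in the appendix.

## 2 Setup and assumptions

### 2.1 Dynamic panel regression model

For $i=1,\dots,N$, let

$$
y_{it}=\theta_i'w_{it}+\varepsilon_{it},\qquad x_{i,t+1}=Ax_{it}+b\,y_{it}+\nu_{i,t+1}, \tag{1}
$$

where $w_{it}=(1,x_{it}')'$ and $\theta_i=(\alpha_i,\beta_i')'$ have dimension $K=k+1$. The second equation accommodates lagged dependent variables, autoregressive predictors, and feedback from outcomes to predictors. We observe $(w_{it},y_{it})$ for $t\le T$ and $w_{i,T+1}$. The individual forecast is $\hat y_{i,T+1}=\hat\theta_i'w_{i,T+1}$, where $\hat\theta_i$ is the least squares estimator for unit $i$.

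**Notation.** Positive constants $c$ and $C$ may change from line to line. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathrm E_\theta$ for expectation given $\theta_i=\theta$. Also, $z_+=\max(z,0)$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. Limits are taken as $T\to\infty$. Unless stated otherwise, $N=N_T\ge1$ is arbitrary.

### 2.2 Assumptions

**Assumption 1.** $\varepsilon_{it}\sim\mathrm N(0,1)$, $\nu_{it}\sim\mathrm N(0,\Sigma)$, and the $x_{i1}$ have a common Gaussian distribution. These variables are mutually independent and independent of the coefficients. The covariance matrices of $\nu_{it}$ and $x_{i1}$ may be singular.

**Assumption 2.** Let $\Theta_0$ be the open set on which $\Phi=A+b\beta'$ has spectral radius below one. The matrix $Q(\theta)=\lim_t\mathrm E_\theta(w_{it}w_{it}')$ is positive definite on $\Theta_0$, and $\Theta$ is a compact subset of $\Theta_0$.

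**Assumption 3.** The $\theta_i$ are independent with density $g=\phi^2$, where $0\le\phi\in C^3(\mathbb R^K)$. The set $\Omega=\{g>0\}$ is contained in $\Theta$ and has a Lipschitz boundary.

Since $Q$ depends on $\theta_i$, heterogeneity is in general correlated in the sense of PPT. Their error and regressor processes are more general than ours. Our main result takes $K\ge3$. Their simulations have $K=3$, and their applications have $K=5$ and $K=7$.

### 2.3 Measures of forecasting performance

A forecast $\delta=(\delta_1,\dots,\delta_N)$ is any measurable function of the whole panel. It may depend on $g$. The excess MSFE of unit $i$ is

$$
D_i=\mathrm E\big[(y_{i,T+1}-\delta_i)^2-(y_{i,T+1}-\hat y_{i,T+1})^2\mid\theta_1,\dots,\theta_N\big].
$$

The expectation covers $w_{i,T+1}$, as does an MSFE computed over many forecast dates. The *average gain* and the *losing share* are

$$
\Gamma(\delta)=-N^{-1}\sum_{i=1}^N\mathrm E(D_i),\qquad \pi(\delta)=N^{-1}\sum_{i=1}^N\Pr(D_i>0).
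$$

Apart from ties, $1-\pi$ is the population version of the frequency of beating the benchmark reported by PPT. We study the frontier

$$
\Gamma_T(p)=\sup\{\Gamma(\delta):\pi(\delta)\le p\}.
$$

## 3 Theoretical results on the distribution of gains

### 3.1 Forecasts based on smooth shrinkage

Let $\mathcal U$ be the set of $C^2$ maps $u:\mathbb R^K\to\mathbb R^K$ with bounded first and second derivatives. For $u\in\mathcal U$, define

$$
\delta_i^u=\hat y_{i,T+1}+T^{-1}w_{i,T+1}'u(\hat\theta_i),\qquad V_u=u'Qu+2\operatorname{div}u. \tag{2}
$$

**Proposition 1.** *Under Assumptions 1 and 2, the following hold uniformly in $\theta_i=\theta\in\Theta$.*

*(a) For fixed $u\in\mathcal U$, the forecast $\delta^u$ has $T^2D_i\to V_u(\theta)$.*

*(b) $T\,\mathrm E_\theta[w_{i,T+1}w_{i,T+1}'(\hat\theta_i-\theta)]=O(T^{-1/2})$.*

The bias of $\hat\theta_i$ is of order $1/T$ and might be expected to enter $V_u$. Part (b) shows that it is offset by the dependence between $\hat\theta_i$ and the forecast origin. The weak exogeneity term $\psi_{NT}$ in PPT's optimal combination weight is an average of linear functions of the vector in (b). It therefore tends to zero when its expectation covers $w_{i,T+1}$.

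Consider their combination forecast, with the pooled estimate replaced by its limit $\tilde\theta$ and given weight $\tau/T$. Then $u(\theta)=\tau(\tilde\theta-\theta)$. Put $d(\theta)=(\theta-\tilde\theta)'Q(\theta)(\theta-\tilde\theta)$ and $\Delta=\mathrm E\,d(\theta_i)$. The best choice is $\tau=K/\Delta$, which gives

$$
V_u=K^2(d-2\Delta)/\Delta^2 .
$$

To leading order, the losers are the units with $d>2\Delta$. By Markov's inequality they are a minority, but their share does not fall with $T$.

The average of $V_u$ is smallest at $u=Q^{-1}s$, where $s=\nabla\log g$. On $\Omega$, this choice gives

$$
V^*=4\operatorname{div}(Q^{-1}\nabla\phi)/\phi .
$$

We show in Section B.2 that $V^*$ is always positive on a nonempty open set.

### 3.2 Average accuracy versus the losing share

Define

$$
\mathcal E(\varphi)=4\int_\Omega\nabla\varphi'Q^{-1}\nabla\varphi,\qquad I=\mathcal E(\phi),\qquad I_0=\inf\{\mathcal E(\varphi):\varphi\in H_0^1(\Omega),\ \varphi\ge\phi\},
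$$

where $H_0^1(\Omega)$ is the Sobolev space with zero boundary values. The number $I$ is a weighted Fisher information of the coefficient distribution. The number $I_0$ is the value of the obstacle problem with obstacle $\sqrt g$. Our main result is the following.

**Proposition 2.** *Suppose that Assumptions 1–3 hold and $K\ge3$. Then $0<I_0<I$, and:*

*(a) If $Tp_T\to0$, then $T^2\Gamma_T(p_T)\to I_0$.*

*(b) If $Tp_T\to\infty$, then $T^2\Gamma_T(p_T)\to I$. This includes the unconstrained case $p_T=1$.*

*(c) There are constants $0<c<C<\infty$ such that, for every $a\ge0$,*

$$
\frac{c}{1+a}\le\liminf_{T}\big[I-T^2\Gamma_T(a/T)\big]\le\limsup_{T}\big[I-T^2\Gamma_T(a/T)\big]\le\frac{C}{1+a}.
$$

Call a sequence of forecasts *efficient* if $T^2\Gamma\to I$. By Proposition 2, efficiency is compatible with a losing share of at most $p_T$ if and only if $Tp_T\to\infty$. Allowing a share $o(1/T)$ to lose brings no first-order benefit over allowing none. Neither a larger cross-section nor knowledge of $g$ changes these limits. Part (a) and the first inequality in (c) also hold for $K\le2$.

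To indicate magnitudes, we evaluate the formulas for constant $Q$ and Gaussian $g$ with covariance proportional to $Q^{-1}$. This case lies outside Assumption 3 because its support is unbounded. In standardized coordinates, the solution of the obstacle problem equals $\phi$ for $|\theta|^2\le2K-4$ and is proportional to $|\theta|^{2-K}$ elsewhere. Hence

$$
I_0/I=F_K(2K-4)+(4-8/K)F_K'(2K-4),
$$

where $F_K$ is the $\chi_K^2$ distribution function. The ratio is about 0.70, 0.93 and 0.97 for $K=3$, 5 and 7. The associated forecast corresponds to the capped shrinkage rule that Berger (1982) studies for normal means.

### 3.3 The size of the losses

Efficiency leaves the losing share almost free, but it determines the average gain of every fixed, smoothly weighted group of units.

**Proposition 3.** *Under Assumptions 1–3, every efficient sequence of forecasts satisfies*

$$
T^2N^{-1}\sum_{i=1}^N\mathrm E[\zeta(\theta_i)D_i]\to\int\zeta V^*g\qquad\text{for all }\zeta\in C_c^1(\Omega).
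$$

*Consequently,*

$$
\liminf_T\ T^2N^{-1}\sum_{i=1}^N\mathrm E[(D_i)_+]\ge\int V^*_+\,g>0 .
$$

Under an efficient forecast with losing share $p$, the average loss among losers is thus at least of order $1/(pT^2)$. At $p=1/T$, this reaches the order of the entire estimation error in the individual MSFE, which is $K/T$ to first order.

## 4 Forecasts with few losers

### 4.1 A correction that concentrates the losses

By (2), a unit benefits when the adjustment has negative divergence near its coefficients. We add a correction whose divergence is negative except near a set of isolated points.

Let $\Theta_1$ be the closed unit neighborhood of $\Theta$. Choose a continuous function $M:\mathbb R^K\to[1,\infty)$, which is the improvement sought, and a small $\gamma>0$. Put

$$
\rho(\vartheta)=\big[\gamma T^{1-K/2}/M(\vartheta)\big]^{1/K}.
$$

Take points $\vartheta_j\in\Theta_1$, with $\rho_j=\rho(\vartheta_j)$, such that the balls with centers $\vartheta_j$ and radii $\rho_j/10$ form a maximal disjoint family. The correction is

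$$
e_T(\vartheta)=\gamma\sqrt T\sum_j\Big(1-\frac{|\vartheta-\vartheta_j|^2}{\rho_j^2}\Big)_+^3\,\kappa\big(\sqrt T(\vartheta-\vartheta_j)\big),\qquad \kappa(z)=z\big(\langle z\rangle^{-K}+\langle z\rangle^{-K-1}\big). \tag{3}
$$

It pushes estimates away from the points $\vartheta_j$ and uses no data from other units. Lemma 4 shows that it harms only units within a few standard errors of one of these points. There are of order $T^{K/2-1}/\gamma$ points, and each harms a volume of order $T^{-K/2}$. The losing share is therefore of order $1/(\gamma T)$. When the correction is added to a nearly efficient forecast, its cost in $T^2\Gamma$ is of order $\gamma$.

### 4.2 Empirical Bayes forecasts

Knowledge of $g$ is not needed for efficiency. Let $f_1,f_2,\dots\in C_c^\infty(\Theta_0;\mathbb R^K)$ be dense in $C(\Theta;\mathbb R^K)$. For unit $i$, let $\hat f_i$ minimize

$$
(N-1)^{-1}\sum_{j\ne i}V_f(\hat\theta_j)\quad\text{over } f\in\{f_1,\dots,f_m\}, \tag{4}
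$$

where $f$ and $V_f$ are zero outside $\Theta_0$. This is a form of score matching (Hyvärinen, 2005). The forecast is (2) with $u=\hat f_i+e_T$.

**Proposition 4.** *Suppose that Assumptions 1 and 2 hold, $K\ge3$, $N\to\infty$ and $Tp_T\to\infty$. One can choose $m=m_T\to\infty$ and the constants in (3), without reference to $g$, so that for every $g$ satisfying Assumption 3:*

*(a) The forecasts are efficient.*

*(b) For large $T$ and all $i$, $\Pr(T^2D_i>-m_T)\le p_T$ and $D_i\le C/(m_TT)$.*

There is no restriction on the relative rates of $N$ and $T$. By Proposition 1, $T^2D_i$ is uniformly bounded for any fixed forecast of the form (2), including the combination forecast. The forecast in Proposition 4 therefore also beats any finite list of such competitors for a share $1-p_T$ of the units. The frequency with which it has the smallest MSFE in such a list can thus also be made to tend to one.

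## 5 Conclusion

Three findings emerge. First, average accuracy conflicts with the frequency of beating the benchmark only at losing shares of order $1/T$ or less. Second, the cost of protecting every unit is given by an obstacle problem. Third, the total loss imposed by an efficient forecast has a positive lower bound, however few units bear it. Frequencies of beating the benchmark are therefore best reported together with the total excess MSFE of the series that lose.

These results are asymptotic in $T$, and we make no claim about the performance of (3) at particular sample sizes. We have assumed Gaussian errors with a known common variance and a known common equation for the regressors. We have not determined the sharp constant in Proposition 2(c) or the critical share for $K\le2$.

# Mathematical appendix

We drop the unit index and write

$$
w=w_{T+1},\qquad Q_T=T^{-1}\sum_{t\le T}w_tw_t',\qquad \xi=\sum_{t\le T}w_t\varepsilon_t,\qquad r=Q_T^{-1}w .
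$$

With $\lambda=T(\delta_i-\hat y_{i,T+1})$, and since $T(\hat y_{T+1}-\theta'w)=r'\xi$,

$$
T^2D=\mathrm E[\lambda^2+2\lambda\,r'\xi\mid\theta_1,\dots,\theta_N]. \tag{5}
$$

For a random variable, $\partial_l$ denotes the derivative in the $l$th coordinate of $\theta$, holding the shocks and $x_1$ fixed. The $\sigma$-field $\mathcal F_t$ is generated by $x_1$ and $(\varepsilon_j,\nu_{j+1})_{j\le t}$.

## A Lemmas

**Lemma 1.** *Let $n=T-\lceil\sqrt T\rceil$, and let $\hat\theta_{(n)}$ be the least squares estimator from the first $n$ periods. Under Assumptions 1 and 2, for each $q<\infty$ and large $T$, uniformly on $\Theta$:*

*(a) $\|w_t\|_q+\|\partial_lw_t\|_q\le C$ and $\|Q_T-Q\|_q+\|\partial_lQ_T-\partial_lQ\|_q\le CT^{-1/2}$. Moreover,*

$$
|\mathrm E_\theta\,\partial_l(ww')-\partial_lQ|+\|\mathrm E_\theta(ww'\mid\mathcal F_n)-Q\|_q\le Ce^{-c\sqrt T}.
$$

*(b) $\|Q_T^{-1}\|_q\le C$.*

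*(c) $\|\xi\|_q\le C\sqrt T$, $\ \|\hat\theta-\theta\|_q+\|\partial_l(\hat\theta-\theta)\|_q\le CT^{-1/2}$, and $\|\hat\theta-\hat\theta_{(n)}\|_q\le CT^{-3/4}$.*

*Proof.* (a) We have $\partial_lx_{t+1}=\Phi\,\partial_lx_t+b\,w_{tl}$. Thus $(x_t,\partial_lx_t)$ is a Gaussian vector autoregression whose transition matrix is block triangular with diagonal blocks $\Phi$. Its powers decay geometrically, uniformly on compact subsets of $\Theta_0$. This gives the moment bounds and the geometric convergence of conditional and unconditional second moments. By locally uniform convergence, the limit of $\mathrm E_\theta\,\partial_l(w_tw_t')$ is $\partial_lQ$.

The entries of $Q_T$ and $\partial_lQ_T$ have bias and variance $O(1/T)$. They are polynomials of degree at most two in Gaussian variables, for which all $L^q$ norms are equivalent.

(b) Bounds of this type are known (Findley and Wei, 2002). We give a proof that covers singular $\Sigma$. Positive definiteness of $Q$ and the Cayley–Hamilton theorem give $\sum_{j<k}\Phi^j(bb'+\Sigma)\Phi'^j\succeq cI_k$ on $\Theta$. Hence each of $x_{1+k},x_{1+2k},\dots$ is Gaussian given its predecessors, with covariance at least $cI_k$.

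Group these dates into blocks of $K$, and let $d_j$ be the determinant of the $K$ vectors $w_t$ in block $j$. Then $|d_j|$ is a product of $k$ distances, each from a point $x_t$ to the affine hull of its predecessors in the block. Each distance is at least the absolute value of a conditionally Gaussian variable with variance at least $c$. Its conditional moment of order $-1/2$ is therefore bounded.

For any fixed $J$ and large $T$, we have $\det(TQ_T)\ge\max_{j\le J}d_j^2$, so

$$
\mathrm E_\theta\det(TQ_T)^{-J/4}\le\mathrm E_\theta\prod_{j\le J}|d_j|^{-1/2}\le C_J .
$$

Since $|Q_T^{-1}|\le T^K|Q_T|^{K-1}/\det(TQ_T)$, it follows that $\|Q_T^{-1}\|_{2q}\le CT^K$. By (a), the event $|Q_T-Q|>\lambda_{\min}(Q)/2$ has probability smaller than any power of $1/T$. Off this event $Q_T^{-1}$ is bounded. The Cauchy–Schwarz inequality gives (b).

(c) Both $\xi$ and $\partial_l\xi=\sum_t(\partial_lw_t)\varepsilon_t$ are martingales, with $L^q$ norms $O(\sqrt T)$ by Burkholder's inequality. Apply (a) and (b) to $\hat\theta-\theta=Q_T^{-1}\xi/T$, to its derivative, and to

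$$
\hat\theta-\hat\theta_{(n)}=T^{-1}Q_T^{-1}\sum_{t=n+1}^Tw_t\big[\varepsilon_t-w_t'(\hat\theta_{(n)}-\theta)\big].\qquad\blacksquare
$$

The next lemma allows $u$ to vary on the scale of a standard error. For a function $h$ on $\mathbb R^K$, define

$$
[h]_\theta=\sup_\vartheta\,|h(\vartheta)|\,(1+\sqrt T|\vartheta-\theta|)^{-K-2}.
$$

By Lemma 1(c), $\|h(\hat\theta)\|_q\le C[h]_\theta$.

**Lemma 2.** *Under Assumptions 1 and 2, there is a $C$ such that, for large $T$, all $\theta\in\Theta$ and all $u\in\mathcal U$,*

$$
\big|\mathrm E_\theta[w'u(\hat\theta)\,r'\xi]-\mathrm E_\theta\operatorname{div}u(\hat\theta)\big|\le C\big(T^{-1/2}[u]_\theta+T^{-1/2}[\nabla u]_\theta+T^{-3/4}[\nabla^2u]_\theta\big).
$$

*Proof.* In (1), $\theta$ and $\varepsilon_t$ enter only through $\theta'w_t+\varepsilon_t$. A differentiable statistic $F$ therefore satisfies $\partial_lF=\sum_tw_{tl}\,\partial F/\partial\varepsilon_t$. Since $w_t$ does not depend on $\varepsilon_t$, Gaussian integration by parts gives $\mathrm E_\theta(F\xi_l)=\mathrm E_\theta\,\partial_lF$.

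Apply this to the components of $Pu(\hat\theta)$, where $P=Q_T^{-1}ww'$. To justify doing so, replace $Q_T^{-1}$ by $(Q_T+\eta I_K)^{-1}$ in $P$ and $\hat\theta$, and let $\eta\downarrow0$ using Lemma 1 and dominated convergence. We obtain

$$
\mathrm E_\theta[w'u(\hat\theta)\,r'\xi]=\mathrm E_\theta[J'u(\hat\theta)]+\mathrm E_\theta\operatorname{tr}[P\,\nabla u(\hat\theta)\,\partial\hat\theta], \tag{6}
$$

where $J_j=\sum_l\partial_lP_{lj}$ and $\partial\hat\theta$ has columns $\partial_l\hat\theta$. Now

$$
\partial_lP=Q_T^{-1}\partial_l(ww')-Q_T^{-1}(\partial_lQ_T)Q_T^{-1}ww' .
$$

By Lemma 1, this matrix has bounded moments, and its mean is

$$
Q^{-1}\partial_lQ-Q^{-1}(\partial_lQ)Q^{-1}Q+O(T^{-1/2})=O(T^{-1/2}).
$$

Also $\|u(\hat\theta)-u(\theta)\|_2\le CT^{-1/2}[\nabla u]_\theta$. The first term on the right of (6) is thus within the stated bound.

In the second term, replacing $\partial\hat\theta$ by $I_K$ and $P$ by $Q^{-1}ww'$ costs $CT^{-1/2}[\nabla u]_\theta$. Replacing $\hat\theta$ by $\hat\theta_{(n)}$ costs $CT^{-3/4}[\nabla^2u]_\theta$, by the mean value theorem and Lemma 1(c). Conditioning on $\mathcal F_n$ then replaces $ww'$ by $Q$ at a cost of $Ce^{-c\sqrt T}[\nabla u]_\theta$. This leaves $\mathrm E_\theta\operatorname{div}u(\hat\theta_{(n)})$, and returning to $\hat\theta$ costs $CT^{-3/4}[\nabla^2u]_\theta$. ∎

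From now on, $\mathrm E$ also averages over a uniformly drawn unit $i$, so that $\Gamma=-\mathrm E D$ and $\pi=\Pr(D>0)$. We may assume $\mathrm E\lambda^2<\infty$, since otherwise $\Gamma=-\infty$.

**Lemma 3.** *Under Assumptions 1–3, the following hold for every forecast.*

*(a) For $\omega\in C^1(\mathbb R^K)$, with $\omega$ and $s$ evaluated at $\theta_i$,*

$$
T^2\mathrm E(\omega D)=\mathrm E[\omega\lambda^2-2\lambda\,r'(\omega s+\nabla\omega)]. \tag{7}
$$

*In particular, with $I_T=\mathrm E(r's)^2$,*

$$
T^2\Gamma=I_T-\mathrm E(\lambda-r's)^2,\qquad I_T\to I. \tag{8}
$$

*(b) Let $0\le v\in C_c^\infty(\Omega)$ and $0\le\tau\le1$. If $\pi\le p$, then*

$$
T^2\Gamma\le\mathcal E(\phi+\tau v)+C_v\big(\tau^2Tp+p\sqrt T\big)+o(1), \tag{9}
$$

*where $C_v$ does not depend on $\tau$ or $p$, and neither $C_v$ nor the $o(1)$ term depends on the forecast.*

*Proof.* (a) Condition on $i$ and on the coefficients and data of the other units. The data of unit $i$ have density $p_\theta=\exp[-\frac12\sum_t(y_t-\theta'w_t)^2]$ with respect to a measure free of $\theta$. With the data held fixed, $\nabla_\theta p_\theta=\xi p_\theta$. Since $g$ has compact support,

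$$
\int\omega g\,\xi p_\theta\,d\theta=-\int\nabla(\omega g)\,p_\theta\,d\theta .
$$

Multiply by $\lambda r'$, which depends only on the data, integrate, and use (5). Fubini's theorem applies by Lemma 1 and because $|s|^2g=4|\nabla\phi|^2$ is bounded. This proves (7). For (8), take $\omega=1$ and note that $\mathrm E_\theta(rr')\to Q^{-1}$ uniformly.

(b) Write $(\phi+\tau v)^2=(1+\zeta)g$ and $s_\tau=\nabla\log[(1+\zeta)g]$, and put $\Lambda=\lambda-r's_\tau$. Then $0\le\zeta\le C_v\tau$, and $|s_\tau|\le C_v$ on the support of $\zeta$. Taking $\omega=1+\zeta$ in (7) gives

$$
T^2\mathrm E[(1+\zeta)D]=\mathrm E[(1+\zeta)\Lambda^2]-\mathcal E(\phi+\tau v)+o(1). \tag{10}
$$

The event $L=\{D>0\}$ is determined by $i$ and the coefficients, and $\Pr(L)\le p$. By (5), Lemma 1 and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
T^2\mathrm E(\zeta D)&\le\mathrm E\big[\zeta1_L\{\Lambda^2+2\Lambda\,r'(s_\tau+\xi)+(r's_\tau)^2+2(r's_\tau)(r'\xi)\}\big]\\
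&\le\mathrm E(\zeta\Lambda^2)+C_v\tau\,(Tp\,\mathrm E\Lambda^2)^{1/2}+C_vp\sqrt T .
\end{aligned}
$$

Subtracting (10), we find

$$
T^2\Gamma\le\mathcal E(\phi+\tau v)-\mathrm E\Lambda^2+C_v\tau(Tp\,\mathrm E\Lambda^2)^{1/2}+C_vp\sqrt T+o(1).
$$

Maximizing over $\mathrm E\Lambda^2\ge0$ proves (9). ∎

For $u\in\mathcal U$, define

$$
W_u(\theta)=2\,\mathrm E_\theta\big[(w'u(\hat\theta))^2+w'u(\hat\theta)\,r'\xi\big].
$$

By (5), the forecast $\delta^{f+e}$ satisfies

$$
T^2D\le W_f+W_e . \tag{11}
$$

For fixed $f$, Lemmas 1 and 2 give $W_f\to2f'Qf+2\operatorname{div}f$ uniformly on $\Theta$.

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold and $K\ge3$. There are $\gamma_0\in(0,1]$ and $C$, not depending on $M$, with the following property. For fixed $M$ and $\gamma\le\gamma_0$, there are sets $B_T\subset\Theta$ such that:*

*(a) For large $T$, $W_{e_T}\le-M+C\gamma T\,1_{B_T}$ on $\Theta$.*

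*(b) For every continuous $h\ge0$,*

$$
\limsup_T\,T\!\int_{B_T}h\le\frac C\gamma\int_{\Theta_1}Mh,\qquad \limsup_T\int_\Theta\mathrm E_\theta\big[(w'e_T(\hat\theta))^2\big]\,h(\theta)\,d\theta\le C\gamma\int_{\Theta_1}Mh .
$$

*Proof.* Constants do not depend on $M$ or $\gamma$, although the meaning of "large $T$" does.

*Step 1: geometry.* Since $K\ge3$, we have $\rho\to0$ and $\sqrt T\rho\to\infty$ uniformly on $\Theta_1$. By uniform continuity of $M$, the ratio of the values of $\rho$ at two points of $\Theta_1$ a distance $O(\max\rho)$ apart tends uniformly to one.

By maximality, every $\vartheta\in\Theta_1$ lies within $(\rho(\vartheta)+\rho_j)/10$ of some center $\vartheta_j$. For large $T$, its nearest center therefore satisfies $|\vartheta-\vartheta_j|\le\rho_j/2$. By disjointness and a comparison of volumes, no point of $\mathbb R^K$ lies in more than $C$ of the balls of radius $\rho_j$.

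Let $h_j$ be the maximum of $h$ on the $j$th such ball. Comparing with the integral over the disjoint smaller balls gives

$$
\gamma T^{1-K/2}\sum_jh_j=\sum_j\rho_j^KM(\vartheta_j)h_j\le C\int_{\Theta_1}Mh+o(1). \tag{12}
$$

*Step 2: size of the correction.* Put $Z(\vartheta)=\min_j\langle\sqrt T(\vartheta-\vartheta_j)\rangle$. This function is at least one and is $\sqrt T$-Lipschitz. Hence both $Z(\vartheta)/Z(\theta)$ and its reciprocal are at most $1+\sqrt T|\vartheta-\theta|$.

For $l=0,1,2$, we have $|\nabla^l\kappa(z)|\le C\langle z\rangle^{1-K-l}$. On the support of the $j$th term of (3), $\rho_j^{-1}\le2\sqrt T/\langle z\rangle$, where $z=\sqrt T(\vartheta-\vartheta_j)$. Bounded overlap now gives

$$
[\nabla^le_T]_\theta\le C\gamma\,T^{(l+1)/2}Z(\theta)^{1-K-l},\qquad l=0,1,2. \tag{13}
$$

*Step 3: divergence.* Direct calculation gives

$$
\operatorname{div}\kappa=-\langle z\rangle^{-K-1}+K\langle z\rangle^{-K-2}+(K+1)\langle z\rangle^{-K-3}.
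$$

With $\chi=(1-|\vartheta-\vartheta_j|^2/\rho_j^2)_+$, the $j$th term of (3) has divergence

$$
\gamma T\chi^3\operatorname{div}\kappa(z)-6\gamma\rho_j^{-2}\chi^2\,z'\kappa(z). \tag{14}
$$

The second part of (14) is never positive. If $\vartheta\in\Theta_1$ and $\vartheta_j$ is its nearest center, then $\chi\ge3/4$. If in addition $|z|\ge1$, then

$$
z'\kappa(z)\ge\tfrac12\langle z\rangle^{2-K}\ge\tfrac12(\sqrt T\rho_j)^{2-K}.
$$

In that case the second part of (14) is at most $-\frac{27}{16}M(\vartheta_j)\le-M(\vartheta)$. If instead $|z|<1$, then $M\le\gamma TZ^{-K-2}$ for large $T$. Summing over $j$, we obtain on all of $\mathbb R^K$

$$
\operatorname{div}e_T\le C\gamma TZ^{-K-2}-1_{\Theta_1}\big(M+c\gamma TZ^{-K-1}\big). \tag{15}
$$

*Step 4: expectations.* Choose $C_0$ so that the event $\sqrt T|\hat\theta-\theta|\le C_0$ has probability at least $3/4$ for all $\theta\in\Theta$. On this event $\hat\theta\in\Theta_1$, $M(\hat\theta)=M(\theta)+o(1)$ and $Z(\hat\theta)\le(1+C_0)Z(\theta)$. Thus (15) implies, with $M$ and $Z$ now evaluated at $\theta$,

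$$
2\,\mathrm E_\theta\operatorname{div}e_T(\hat\theta)\le-M-c\gamma TZ^{-K-1}+C\gamma TZ^{-K-2}.
$$

By (13), and because $2K-2\ge K+1$,

$$
\mathrm E_\theta\big[(w'e_T(\hat\theta))^2\big]\le C\gamma^2TZ^{2-2K}\le C\gamma^2TZ^{-K-1}. \tag{16}
$$

Again by (13), the remainder in Lemma 2 is at most

$$
C\gamma TZ^{-K-1}\big(Z^2/T+Z/\sqrt T+T^{-1/4}\big).
$$

The factor in parentheses tends to zero uniformly on $\Theta$, since $Z\le1+\sqrt T\max_j\rho_j$ there. Collecting terms,

$$
W_{e_T}\le-M+\gamma TZ^{-K-1}\big[-c+C\gamma+C/Z+o(1)\big].
$$

With these values of $c$ and $C$, take $\gamma_0=\min\{1,c/(4C)\}$ and $B_T=\{\theta\in\Theta:Z<4C/c\}$. This proves (a).

*Step 5: integrals.* The set $B_T$ is covered by balls of radius $C/\sqrt T$ around the centers, so $\int_{B_T}h\le CT^{-K/2}\sum_jh_j$. Since $2K-2>K$, we also have $\int_\Theta Z^{2-2K}h\le CT^{-K/2}\sum_jh_j$. Part (b) follows from (12) and the first inequality in (16). ∎

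## B Proofs of the propositions

### B.1 Proof of Proposition 1

For fixed $u\in\mathcal U$, the quantities $[u]_\theta$, $[\nabla u]_\theta$ and $[\nabla^2u]_\theta$ are bounded on $\Theta$. By Lemma 1, $\mathrm E_\theta[(w'u(\hat\theta))^2]\to u'Qu$ and $\mathrm E_\theta\operatorname{div}u(\hat\theta)\to\operatorname{div}u$ uniformly. Part (a) follows from (5) and Lemma 2. Part (b) is Lemma 2 with $u$ constant. ∎

### B.2 Proof of Proposition 2

*The inequalities $0<I_0<I$.* Any $\varphi\ge\phi$ has $\int\varphi^2\ge1$, so $I_0>0$ by Poincaré's inequality.

Write $\mathcal L\phi=\operatorname{div}(Q^{-1}\nabla\phi)$. This function is continuous, vanishes outside $\bar\Omega$, and integrates to zero. If it were nonpositive on $\Omega$, it would vanish identically. We would then have $I=-4\int\phi\,\mathcal L\phi=0$, contrary to $I\ge I_0>0$. Hence $\mathcal L\phi$ and $V^*$ are positive on an open ball in $\Omega$. For a nonzero $0\le v_0\in C_c^\infty$ supported in that ball,

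$$
\mathcal E(\phi+\tau v_0)=I-c_0\tau+\tau^2\mathcal E(v_0),\qquad c_0=8\int v_0\,\mathcal L\phi>0. \tag{17}
$$

Taking $\tau$ small gives $I_0<I$.

*Part (a), upper bound.* If $Tp_T\to0$, then (9) with $\tau=1$ gives $\limsup T^2\Gamma_T(p_T)\le\mathcal E(\phi+v)$ for every $0\le v\in C_c^\infty(\Omega)$. Such functions are dense in the nonnegative cone of $H_0^1(\Omega)$, and $\phi\in H_0^1(\Omega)$. The infimum over $v$ is therefore $I_0$.

*Part (a), attainment.* Integration by parts gives, for $u\in\mathcal U$,

$$
\int V_u\,g=\int(u-Q^{-1}s)'Q(u-Q^{-1}s)\,g-I. \tag{18}
$$

Hence

$$
G=\sup\Big\{-\int V_u\,g:\ u\in\mathcal U,\ V_u\le0\text{ on }\bar\Omega\Big\}
$$

is finite. The map $u\mapsto V_u\in C(\bar\Omega)$ is pointwise convex. For small $\eta>0$, the field $u_0(\theta)=-\eta\theta$ has $V_{u_0}<0$ on $\bar\Omega$.

Mixing a near maximizer with $u_0$ gives a field $u$ with $\max_{\bar\Omega}V_u<0$ and $-\int V_ug$ as close to $G$ as desired. By Proposition 1, $\pi(\delta^u)=0$ for large $T$. Thus $\liminf T^2\Gamma_T(0)\ge G$, and it remains to show that $G\ge I_0$.

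We use Lagrange duality (Luenberger, 1969, Section 8.6, Theorem 1). Consider a convex program with finite value whose constraint maps into an ordered normed space. If some point maps into the interior of the negative cone, then the value equals the unconstrained optimum of the Lagrangian for some nonnegative continuous linear multiplier. Here the multiplier is a finite measure on $\bar\Omega$. Adding $g\,d\theta$ to it, we obtain a finite measure $\mu\ge g\,d\theta$ on $\bar\Omega$ with

$$
G=\sup_{u\in\mathcal U}\Big\{-\int(u'Qu+2\operatorname{div}u)\,d\mu\Big\}.
$$

Scaling $u$ shows that $(\int\operatorname{div}u\,d\mu)^2\le G\int u'Qu\,d\mu$. By the Riesz representation theorem, the distributional gradient of $\mu$ on $\mathbb R^K$ is $s_\mu\,\mu$ for some field $s_\mu$ with $\int s_\mu'Q^{-1}s_\mu\,d\mu\le G$.

The mollifications of $\mu$ are then bounded in $W^{1,1}$ and have uniformly bounded supports. They are therefore relatively compact in $L^1$, so $\mu$ has a density $h$, and $\nabla h=s_\mu h\in L^1$. Apply the chain rule to $\sqrt{h+\eta}-\sqrt\eta$ and let $\eta\downarrow0$. This shows that $\varphi=\sqrt h$ belongs to $H^1(\mathbb R^K)$, with $\nabla\varphi=s_\mu\varphi/2$.

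Since $\varphi$ vanishes outside $\bar\Omega$ and the boundary is Lipschitz, $\varphi\in H_0^1(\Omega)$. Also $\varphi\ge\phi$. Thus $I_0\le\mathcal E(\varphi)\le G$.

*Part (c), first inequality.* By (9) and (17), for $0\le\tau\le1$,

$$
\limsup_TT^2\Gamma_T(a/T)\le I-c_0\tau+C(1+a)\tau^2,
$$

where we may take $C\ge c_0$. Set $\tau=c_0/[2C(1+a)]$.

*Part (c), last inequality.* For $\eta>0$, let $f=Q^{-1}\nabla g/(g+\eta)$, extended by zero outside $\Omega$. Then $f\in\mathcal U$. By (18) and dominated convergence,

$$
R_\eta:=I+\int V_f\,g\to0\quad\text{as }\eta\downarrow0 .
$$

Put $M=2+2f'Qf+2|\operatorname{div}f|$. We have

$$
g|f|^2\le C|\nabla\phi|^2,\qquad g|\nabla f|\le C\big(|\nabla g|+|\nabla^2g|+|\nabla\phi|^2\big).
$$

Hence $\int Mg$ is bounded uniformly in $\eta$.

Consider the forecast $\delta^{f+e_T}$. By (11) and Lemma 4(a), $T^2D\le-2+o(1)$ uniformly on $\Theta\setminus B_T$. Lemma 4(b) with $h=g$ then gives $\limsup T\pi\le C_1/\gamma$, where $C_1$ does not depend on $\eta$.

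Applying (8) to $\delta^f$, together with Proposition 1, shows that $\mathrm E(w'f(\hat\theta)-r's)^2\to R_\eta$. Applying (8) to $\delta^{f+e_T}$ and using Lemma 4(b),

$$
\limsup_T\,(I-T^2\Gamma)\le2R_\eta+2\limsup_T\mathrm E\big[(w'e_T(\hat\theta))^2\big]\le2R_\eta+C\gamma ,
$$

where $C$ does not depend on $\eta$.

If $a\ge2C_1/\gamma_0$, choose $\gamma=2C_1/a$. Then $\pi\le a/T$ for large $T$, and letting $\eta\downarrow0$ gives the bound $C/a$. For smaller $a$, use $\Gamma_T\ge0$ and enlarge $C$.

*Part (b).* By (8), $\limsup T^2\Gamma_T(p_T)\le I$. For each $a$, eventually $p_T\ge a/T$, so (c) gives $\liminf T^2\Gamma_T(p_T)\ge I-C/(1+a)$. Let $a\to\infty$. ∎

### B.3 Proof of Proposition 3

By (8), efficiency means that $\mathrm E(\lambda-r's)^2\to0$. We may therefore replace $\lambda$ by $r's$ in (7), with $\omega=\zeta$. This gives

$$
T^2\mathrm E(\zeta D)\to-\int\big(\zeta\,s'Q^{-1}s+2s'Q^{-1}\nabla\zeta\big)g=\int\zeta V^*g,
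$$

where the equality follows from $gs=2\phi\nabla\phi$ and integration by parts.

If $0\le\zeta\le1$, then $D_+\ge\zeta D$. Let $\zeta$ increase to the indicator of the open set $\{V^*>0\}$, which is nonempty by Section B.2. ∎

### B.4 Proof of Proposition 4

Fix $m$, and use in (3) the constants

$$
M=m+1+\max_{l\le m}\sup\big(2f_l'Qf_l+2|\operatorname{div}f_l|\big),\qquad \gamma=\gamma_0/(mM).
$$

Each $V_{f_l}$ is bounded and Lipschitz. The criterion (4) therefore estimates $\int V_{f_l}g$ with mean absolute error $O(N^{-1/2}+T^{-1/2})$, uniformly in $g$. The choice $\hat f_i$ is independent of the coefficients and data of unit $i$. Conditional on it, we may apply Proposition 1, (11), and Lemma 4 with $h=1$. The set $B_T$ does not depend on $\hat f_i$.

It follows that there is a $T_m$, not depending on $g$, such that for $T\ge T_m$:

1. $T^2D_i\le-m+(CT/m)\,1_{B_T}(\theta_i)$.
2. $B_T$ has Lebesgue measure at most $p_T/m$. This uses $Tp_T\to\infty$.
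3. $\int_\Theta\mathrm E_\theta[(w'e_T(\hat\theta))^2]\,d\theta\le C/m$.
4. The uncorrected forecast, based on $\hat f_i$ alone, has $T^2\Gamma\ge-\min_{l\le m}\int V_{f_l}g-1/m$.

Take $T_m$ strictly increasing, and put $m_T=\max\{m:T_m\le T\}$. Statements 1 and 2 give part (b) once $m_T\ge\sup g$. By (8) and statements 3 and 4, the corrected forecast satisfies

$$
0\le I_T-T^2\Gamma\le2\Big(I_T+\min_{l\le m_T}\int V_{f_l}\,g\Big)+\frac{C(1+\sup g)}{m_T}.
$$

The $f_l$ are dense in $L^2(g)$, so the minimum tends to $-I$ by (18). Since $I_T\to I$, part (a) follows. ∎
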